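\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\SP}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An upper bound theorem for the local minimizers of quadratic functions on spherically convex polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Below the second eigenvalue of its matrix, a quadratic function on a spherically convex set has sublevel sets made of at most two convex pieces. Below the third eigenvalue, minimizing it is already NP-hard. We show that in this range the local minimizers obey the same estimates as the vertices of a polytope, although they may lie in faces of any dimension. On the spherical positive orthant of $\R^n$, up to a factor logarithmic in a spectral gap, there are $O(\gamma^n)$ strict local minimizers and Pareto eigenvalues in this range, where $\gamma=1.618\ldots$ is the golden ratio. Only $O(n^{\lfloor r/2\rfloor})$ of these minimizers have $r$ zero coordinates, and this order is attained for every $r$. For a quadratic function with one negative eigenvalue on a Euclidean polyhedron, we prove that the number of strict local minimizers with $r$ active constraints is at most McMullen's bound for $r$-dimensional polytopes, whatever the dimension of the space.
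\end{abstract}

\noindent{\bf Keywords:} Sphere, spherical quasi-convexity, quadratic functions, local minimizers, Pareto eigenvalues, upper bound theorem.

\section{Introduction}

In this paper we count the local solutions of the problem
\begin{equation}\label{eq:problem}
\min\{q_A(x):=\langle Ax,x\rangle~:~x\in\C\},\qquad \C:=\K\cap\SP^{n-1},
\end{equation}
where $A$ is a symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $\K$ is a polyhedral cone. When $\K=\R^n_+$, the sign of the optimal value decides whether $A$ is copositive, and the critical values are the Pareto eigenvalues of $A$. Ferreira, N\'emeth and Xiao \cite{FNX1,FNX2} investigated when $q_A$ is spherically quasi-convex, because then \eqref{eq:problem} has at most one strict local minimizer. Their analysis shows that for $c<\lambda_2$ the sublevel set $[q_A\le c]$ is a union of at most two spherically convex sets. One eigenvalue further the problem is intractable: copositivity is co-NP-complete for matrices with two negative eigenvalues \cite{StQP}. Likewise, quadratic programming with one negative eigenvalue is NP-hard \cite{PardalosVavasis}. We ask how much of the geometry behind quasi-convexity survives in this first hard range, and how many local minimizers it allows.

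Local minimizers of \eqref{eq:problem} were studied systematically by Seeger and Torki \cite{SeegerTorki}. On the orthant, the supports of the strict ones form an antichain, so Sperner's theorem bounds their number by $\binom{n}{\lfloor n/2\rfloor}=2^{n-o(n)}$. A symmetric matrix can have $2^n-1$ Pareto eigenvalues; see \cite{SeegerVicente} for the cardinality of Pareto spectra. On the simplex, counting strict local minimizers is an old problem from population genetics \cite{BCV}. The same upper bound applies there, while the examples of \cite{BSU} grow at the rate $1.4933^n$. If the objective is concave, then its strict local minimizers are vertices, and McMullen's upper bound theorem \cite{McMullen} gives a much better estimate. That argument is lost for indefinite objectives. A minimizer can then lie in any face, and the orthant has $2^n$ faces.

We prove that an upper bound theorem nevertheless holds in the range above. Let $\gamma:=(1+\sqrt5)/2$, let $\K$ be a subdual cone defined by $p$ inequalities, and put
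\begin{equation}\label{eq:L}
L(c):=\ln\frac{2(\lambda_3-\lambda_1)}{\lambda_3-c},\qquad \lambda_1\le c<\lambda_3 .
\end{equation}
Theorem~\ref{th:sphere} shows that \eqref{eq:problem} has at most $160\,L(c)\,\gamma^p$ strict local minimizers with value at most $c$. For fixed $r$, only $O(L(c)\,p^{\lfloor r/2\rfloor})$ of them have at most $r$ active constraints. No strict complementarity or other nondegeneracy is assumed, and the dimension does not enter. Theorem~\ref{th:spectrum} bounds all the critical values in the same way. For quadratic programs with one negative eigenvalue, Theorem~\ref{th:euclid} gives exactly McMullen's number, with no extra factor. The exponent $\lfloor r/2\rfloor$ is optimal for every $r$, and the best base of the exponential bound lies between $\sqrt2$ and $\gamma$ (Theorem~\ref{th:lower}). We know of no earlier exponential improvement of Sperner's bound for these classes. We do not settle the corresponding question above $\lambda_3$.

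The proof starts from the classical argument for polytopes \cite{McMullen,Seidel}. There a linear function orders the vertices and splits the active constraints of each vertex into two parts, either of which determines the vertex. This requires the function to be a combination of the active constraints, and in our setting no single function has that property at all the minimizers. We therefore give each minimizer its own linear function. The convexity of elliptic cones, which is also the source of quasi-convexity in \cite{FNX1}, forces all these functions to induce the same order. On the sphere some pairs of minimizers escape this argument, and we control them by an inertia estimate.

The paper has the following structure. Section~\ref{sec:basic} fixes the notation and collects preliminary facts. Section~\ref{sec:euclid} contains the splitting and counting lemmas and the Euclidean theorem. Section~\ref{sec:sphere} treats spherically convex polyhedra, and Section~\ref{sec:orthant} specializes to the positive orthant and gives the lower bounds. Section~\ref{sec:final} states what remains open.

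\section{Basic results}\label{sec:basic}

We write $[p]:=\{1,\dots,p\}$ and $A_\lambda:=A-\lambda {\rm I}_n$, and we use the notation $q_A(x)=\langle Ax,x\rangle$ for all $x\in\R^n$. Throughout,
\[
\K=\{x\in\R^n~:~\langle u^i,x\rangle\ge0,\ i\in[p]\}
\]
is \emph{subdual}, that is, $\langle x,x'\rangle\ge0$ for all $x,x'\in\K$. For $x\in\C$ let
\[
N_x:=\{i\in[p]:\langle u^i,x\rangle=0\},\qquad F_x:=\{w\in\R^n:\langle u^i,w\rangle=0,\ i\in N_x\}.
\]

\begin{definition}
Let $x\in\C$ and $\lambda=q_A(x)$. The point $x$ is \emph{critical} if
\begin{equation}\label{eq:crit}
\langle A_\lambda x,x'\rangle\ge0,\qquad\forall\,x'\in\K,
\end{equation}
and then $\lambda$ is called a \emph{$\K$-eigenvalue} of $A$. A critical point is \emph{semistable} if $q_{A_\lambda}\ge0$ on $F_x$.
\end{definition}

By \eqref{eq:crit}, any two critical points satisfy $\langle Ax,x'\rangle\ge\langle x,x'\rangle\max\{q_A(x),q_A(x')\}$. This is the reverse of the inequality which characterizes spherical quasi-convexity in \cite{FNX1}. If $x$ is critical and $w\in F_x$, then $x\pm sw\in\K$ for small $s$. Hence $\langle A_\lambda x,w\rangle=0$ and
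\begin{equation}\label{eq:face}
q_{A_\lambda}(x+sw)=s^2q_{A_\lambda}(w),\qquad s\in\R.
\end{equation}

\begin{proposition}\label{pr:semistable}
Every local minimizer of $q_A$ on $\C$ is semistable.
\end{proposition}
\begin{proof}
Let $x$ be a local minimizer with value $\lambda$. Then $q_{A_\lambda}(x)=0$ and $q_{A_\lambda}\ge0$ on $\K$ near $x$. Differentiating along $x+sx'$, $s\ge0$, gives \eqref{eq:crit}. Then \eqref{eq:face} gives $q_{A_\lambda}\ge0$ on $F_x$.
\end{proof}

The next definition lets us count several kinds of objects at once.

\begin{definition}
A set $X\subset\C$ is \emph{separated} if $q_A$ is nonconstant on the minimal geodesic segment between any two distinct points of $X$. For a function on a Euclidean polyhedron we use the same word, with line segments in place of geodesics.
\end{definition}

The strict local minimizers form a separated set. So do points with pairwise distinct values, and so do points in pairwise distinct connected components of a sublevel set.

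We use the convexity of elliptic cones in the following form.

\begin{lemma}\label{le:cone}
Let $Q$ be a quadratic form and $t$ a linear function on a finite-dimensional space $E$, with $Q\ge0$ on $\ker t$. Then $\{w\in E:Q(w)<0,\ t(w)>0\}$ is convex.
\end{lemma}
\begin{proof}
The restriction of $Q$ to $\{t=1\}$ is a convex function. The set in question is the cone over one of its strict sublevel sets.
\end{proof}

Finally, we recall Frankl's skew version of the two-families theorem \cite{Frankl}. Its use for the upper bound theorem goes back to Alon and Kalai \cite{AlonKalai}.

\begin{theorem}\label{th:frankl}
Let $T_1,\dots,T_m$ be sets with at most $a$ elements and $J_1,\dots,J_m$ sets with at most $b$ elements. If $T_i\cap J_i=\emptyset$ for all $i$, and $T_i\cap J_j\ne\emptyset$ for all $i<j$, then $m\le\binom{a+b}{a}$.
\end{theorem}

\section{Quadratic functions with one negative eigenvalue on polyhedra}\label{sec:euclid}

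In this section we prove the two lemmas on which all our upper bounds rest, and we apply them in Euclidean space. The first one splits the active constraints at a minimizer.

\begin{lemma}\label{le:split}
Let $E$, $Q$ and $t$ be as in Lemma~\ref{le:cone}. Let $\ell_i$, $i\in N$, be finitely many linear functions such that $Q\ge0$ on $F:=\{w\in E:\ell_i(w)=0,\ i\in N\}$. Let $W\subset E$ be a finite set with
\[
Q(w)<0,\qquad \ell_i(w)\ge0,\qquad\forall\,w\in W,\ i\in N.
\]
Then $t$ does not vanish on $W$, and there are disjoint sets $N^+,N^-\subset N$ such that, for every $w\in W$:
\begin{enumerate}
\item[(a)] if $t(w)>0$, then $\ell_i(w)>0$ for some $i\in N^+$;
\item[(b)] if $t(w)<0$, then $\ell_i(w)>0$ for some $i\in N^-$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $W\neq\emptyset$. Since $Q\ge0$ on $\ker t$, the function $t$ does not vanish on $W$. By Lemma~\ref{le:cone}, $Q$ is negative on the convex hull $D$ of the vectors $\sign(t(w))\,w$, $w\in W$. Thus the compact convex set $D$ is disjoint from the subspace $F$. Hence some linear function vanishes on $F$ and is positive on $D$. It has the form $\sum_{i\in N}\rho_i\ell_i$, and on $W$ it has the same sign as $t$. As $\ell_i\ge0$ on $W$, the sets $N^+:=\{i:\rho_i>0\}$ and $N^-:=\{i:\rho_i<0\}$ satisfy (a) and (b).
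\end{proof}

The second lemma turns such splittings into a count. Its proof is a variant of Tuza's weighted inequality for pairs of sets \cite{Tuza}. Suppose that each element $x$ of a finite set $X$ has been assigned a set $N_x\subset[p]$ and disjoint subsets $N_x^+,N_x^-\subset N_x$. We say that distinct $x,x'\in X$ \emph{collide} if
\[
N_x^+\cup N_{x'}^+\subset N_x\cap N_{x'}\qquad\text{or}\qquad N_x^-\cup N_{x'}^-\subset N_x\cap N_{x'}.
\]

\begin{lemma}\label{le:count}
Assume that no $m+1$ elements of $X$ collide pairwise. Then $|X|\le2m\gamma^p$. Moreover, if $2\le r\le p$ and $s=\lfloor r/2\rfloor$, then at most $2m(ep/s)^s$ elements satisfy $|N_x|\le r$.
\end{lemma}
\begin{proof}
For each $x$ choose a sign such that the corresponding set $T_x\in\{N_x^+,N_x^-\}$ has at most $|N_x|/2$ elements. Let $0<\theta<1$, and let $R\subset[p]$ contain each index independently with probability $\theta$. Two elements with the same sign which both satisfy $T_x\subset R\subset N_x$ collide. Hence at most $2m$ elements satisfy these inclusions. Taking expectations,
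\begin{equation}\label{eq:weights}
\sum_{x\in X}\theta^{|T_x|}(1-\theta)^{p-|N_x|}\le2m.
\end{equation}
For $\theta=\gamma^{-2}$ we have $1-\theta=\gamma^{-1}$, so every term is at least $\gamma^{-p}$. This gives the first bound. For the second, take $\theta=s/p\le1/2$. If $|N_x|\le r$, then $|T_x|\le s$, and the term of $x$ in \eqref{eq:weights} is at least
\[
\theta^{|T_x|}(1-\theta)^{p-|T_x|}\ge\theta^s(1-\theta)^{p-s}\ge(s/p)^se^{-s}.\qedhere
\]
\end{proof}

For $1\le r\le p$ put
\[
M(p,r):=\binom{p-r+\lfloor r/2\rfloor}{p-r}+\binom{p-r+\lfloor(r-1)/2\rfloor}{p-r}.
\]
For $2\le r<p$ this is the largest number of vertices of an $r$-dimensional polytope with $p$ facets \cite{McMullen}.

\begin{theorem}\label{th:euclid}
Let $P$ be a polyhedron defined by $p$ inequalities in an affine space of any finite dimension. Let $f$ be a quadratic function, not necessarily homogeneous, whose Hessian has at most one negative eigenvalue. Let $X$ be a separated set of local minimizers of $f$ on $P$. Then $|X|\le2\gamma^p$. Moreover, for $1\le r\le p$, at most $M(p,r)$ points of $X$ have exactly $r$ active constraints.
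\end{theorem}
\begin{proof}
It suffices to consider finite $X$. Let $Q$ be the quadratic part of $f$, and choose a linear function $t$ with $Q\ge0$ on $\ker t$. For $x\in X$ let $N_x$ be the set of active constraints. Since $x$ is a local minimizer, $Q\ge0$ on the common kernel of their linear parts.

Let $x\ne x'$ be in $X$. On the segment $[x,x']$ the function $f$ is nonconstant and has a local minimum at both ends. It is therefore strictly concave there, so $Q(x'-x)<0$. Thus Lemma~\ref{le:split} applies at each $x$, with $W=\{x'-x:x'\in X\setminus\{x\}\}$. It shows that $t$ orders $X$ strictly, and it gives sets $N_x^+,N_x^-$ such that
\begin{equation}\label{eq:order}
t(x'-x)>0\quad\Longrightarrow\quad N_x^+\not\subset N_{x'}\ \text{ and }\ N_{x'}^-\not\subset N_x .
\end{equation}
Hence no two points collide, and Lemma~\ref{le:count} gives $|X|\le2\gamma^p$.

If $|N_x|=r$, then $|N_x^+|\le\lfloor r/2\rfloor$ or $|N_x^-|\le\lfloor(r-1)/2\rfloor$. List the points of the first kind in increasing order of $t$. By \eqref{eq:order}, the pairs $(N_x^+,[p]\setminus N_x)$ satisfy the hypotheses of Theorem~\ref{th:frankl} with $a=\lfloor r/2\rfloor$ and $b=p-r$. For the points of the second kind, use $N_x^-$ and the decreasing order. The two bounds add up to $M(p,r)$.
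\end{proof}

The proof uses only that $Q$ is nonnegative along the faces and negative on the differences. For the vertices of a simple polytope both properties hold with $Q=-t^2$ and generic $t$, so the argument contains McMullen's vertex bound for simple polytopes. Theorem~\ref{th:euclid} also shows that a quadratic form with one negative direction along the simplex of $\R^n$ has at most $2\gamma^n$ strict local minimizers there.

We now construct programs with many local minimizers. The construction is a deformed product in the sense of \cite{AmentaZiegler}, built from reflections as in \cite{BenTalNemirovski,KaibelPashkovich}. A related extension of a polygon inscribed in a parabola appears in \cite{BDHM}.

\begin{example}\label{ex:parabola}
Consider affine functions $t,h,\ell_1,\dots,\ell_p$ on $\R^r$, and minimize $h-t^2$ subject to $\ell_i\ge0$. Call a feasible point \emph{good} if
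\begin{itemize}
\item $0<t<1$ and $h=t^2$;
\item exactly $r$ constraints are active, and their gradients are linearly independent;
\item $\nabla(h-t^2)$ is a combination of these gradients with strictly positive coefficients.
\end{itemize}
Good points are strict local minimizers. We start with $r=p=0$, $t=1/2$ and $h=1/4$, which gives one good point, and use two operations.

\emph{Operation 1.} Add a variable $\tau$ and the constraints $t-\tau\ge0$ and $t+\tau\ge0$. The new functions are $\tilde t=(\tau+1)/2$ and $\tilde h=(h+2\tau+1)/4$, so $\tilde h-\tilde t^{\,2}=(h-\tau^2)/4$. Above each good point, the two points $\tau=\pm t$ are good, because at them
\[
\nabla(h-\tau^2)=\nabla(h-t^2)+2t\,\nabla(t\mp\tau).
\]
Thus $(p,r)$ increases by $(2,1)$, and the number of good points at least doubles.

\emph{Operation 2.} Fix $m\ge1$. Add variables $\tau,\zeta$ and the constraints
\[
g_j:=\zeta-2j\tau+j^2-h_j\ge0,\qquad j=0,\dots,m,
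\]
where $h_j=h$ for even $j$ and $h_j=h-2t+1$ for odd $j$. The new functions are $\tilde t=\tau/m$ and $\tilde h=\zeta/m^2$. Given a good point and $0\le j<m$, let $\theta=t$ if $j$ is even and $\theta=1-t$ if $j$ is odd. Put $\tau=j+\theta$ and $\zeta=\tau^2$. Then $g_i=(\tau-i)^2-h_i$ vanishes for $i=j,j+1$. For all other $i$ it is positive, since $|\tau-i|>1>h_i$. At this point
\[
\nabla(\zeta-\tau^2)=\nabla(h-t^2)+(1-\theta)\nabla g_j+\theta\,\nabla g_{j+1},
\]
so it is good. Thus $(p,r)$ increases by $(m+1,2)$, and each good point gives $m$ good points.

Repeating Operation 1 gives $2^r$ good points with $p=2r$. Applying Operation 2 exactly $s=\lfloor r/2\rfloor$ times, and Operation 1 once if $r$ is odd, gives at least $m^s$ good points with $p\le s(m+1)+2$. Hence $M(p,r)$ has the right order in $p$ for every $r$. For $r=2$ the value $M(p,2)=p$ is attained by a $p$-gon inscribed in the arc $h=t^2$, $0<t<1$. Applying Operation 1 to a $(p-2)$-gon attains $M(p,3)=2p-4$ for $p\ge5$.
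\end{example}

\section{Quadratic functions on spherically convex polyhedra}\label{sec:sphere}

We return to \eqref{eq:problem}. \emph{From now on $n\ge3$ and, unless stated otherwise, $\lambda_1\le c<\lambda_3$.} The new difficulty is that minimizers with different values $\lambda$ are governed by different forms $q_{A_\lambda}$.

Let $v^1,v^2$ be orthonormal eigenvectors for $\lambda_1,\lambda_2$. Define $B:=\lambda_3{\rm I}_n-A$ and the linear map $a:\R^n\to\R^2$,
\[
a(x):=\left(\sqrt{\lambda_3-\lambda_1}\,\langle v^1,x\rangle,\ \sqrt{\lambda_3-\lambda_2}\,\langle v^2,x\rangle\right).
\]
The matrix $B$ has at most two positive eigenvalues, and
\begin{equation}\label{eq:a}
q_B(x)\le\|a(x)\|^2\le(\lambda_3-\lambda_1)\|x\|^2,\qquad x\in\R^n.
\end{equation}
Since $A_\lambda=(\lambda_3-\lambda){\rm I}_n-B$, it follows that
\begin{equation}\label{eq:kera}
q_{A_\lambda}\ge0\ \text{ on }\ \ker a,\qquad\lambda\le\lambda_3 .
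\end{equation}

\begin{theorem}\label{th:sphere}
Let $X\subset\C$ be a separated set of semistable points with values at most $c$, and let $L(c)$ be given by \eqref{eq:L}. Then
\[
|X|\le160\,L(c)\,\gamma^p.
\]
Moreover, if $2\le r\le p$ and $s=\lfloor r/2\rfloor$, then at most $160\,L(c)\,(ep/s)^s$ points of $X$ have at most $r$ active constraints. In particular, these bounds hold for the strict local minimizers with value at most $c$.
\end{theorem}
\begin{proof}
It suffices to consider finite $X$. We divide $X$ into classes and show that Lemma~\ref{le:count} applies to each class with $m=3$.

\emph{Step 1: the classes.} For $x\in X$ put $d(x):=q_B(x)=\lambda_3-q_A(x)$, so that $\lambda_3-c\le d(x)\le\lambda_3-\lambda_1$. Fix three unit vectors of $\R^2$ at mutual angles $2\pi/3$. Assign to $x$ one of them, $\omega$, with $\langle\omega,a(x)\rangle\ge\|a(x)\|/2$, and put
\[
\kappa(x):=\langle\omega,a(x)\rangle\sqrt{d(x)}.
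\]
By \eqref{eq:a}, $(\lambda_3-c)/2\le\kappa(x)\le\lambda_3-\lambda_1$. Hence $X$ can be partitioned into classes such that, within a class, $\omega$ is constant and
\begin{equation}\label{eq:class}
\kappa(x)/\kappa(x')\le2/\sqrt3 .
\end{equation}
Since $L(c)\ge\ln2$, the number of classes needed is at most
\[
3\left(\frac{L(c)}{\ln(2/\sqrt3)}+1\right)\le26\,L(c).
\]

\emph{Step 2: regular pairs do not collide.} Fix a class $Y$ with vector $\omega$, and a unit vector $\omega^\perp$ orthogonal to $\omega$. Put
\[
\eta(x):=\langle\omega,a(x)\rangle,\qquad t(x):=\langle\omega^\perp,a(x)\rangle,\qquad E:=\ker\eta.
\]
Then $\eta>0$ on $Y$. For distinct $x,x'\in Y$ define
\[
w_{xx'}:=\frac{x'}{\eta(x')}-\frac{x}{\eta(x)}\in E.
\]
Call the pair $\{x,x'\}$ \emph{regular} if $q_{A_\mu}(w_{xx'})<0$ for $\mu=\min\{q_A(x),q_A(x')\}$. The same inequality then holds for every larger $\mu$.

Let $x\in Y$ and $\lambda=q_A(x)$. The form $q_{A_\lambda}$ is nonnegative on $E\cap\ker t=\ker a$ by \eqref{eq:kera}, and on $E\cap F_x$ by semistability. For $i\in N_x$ we have $\langle u^i,w_{xx'}\rangle=\langle u^i,x'\rangle/\eta(x')\ge0$. So Lemma~\ref{le:split} applies to the restriction of $q_{A_\lambda}$ to $E$, with $W$ the set of all $w_{xx'}$ for which $\{x,x'\}$ is regular. It gives disjoint sets $N_x^+,N_x^-\subset N_x$.

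If $\{x,x'\}$ is regular, we can label its points so that $t(w_{xx'})>0>t(w_{x'x})$. Then $N_x^+\not\subset N_{x'}$ and $N_{x'}^-\not\subset N_x$, so $x$ and $x'$ do not collide.

\emph{Step 3: the other pairs are nearly $B$-orthogonal.} Suppose that $\{x,x'\}\subset Y$ is not regular and $\lambda:=q_A(x)\le q_A(x')$. Write $d,d',\eta,\eta'$ for the values of $d$ and $\eta$ at $x,x'$, so that $d\ge d'$. Put $\sigma:=\langle x,x'\rangle$ and $b:=\langle Bx,x'\rangle$. Then
\[
q_{A_\lambda}(x)=0,\qquad q_{A_\lambda}(x')=d-d',\qquad\langle A_\lambda x,x'\rangle=d\sigma-b.
\]
Therefore the inequality $q_{A_\lambda}(w_{xx'})\ge0$ reads
\begin{equation}\label{eq:irregular}
d\sigma-b\le(d-d')\,\frac{\eta}{2\eta'}.
\end{equation}
If $d=d'$, then \eqref{eq:crit} and \eqref{eq:irregular} give $d\sigma-b=0$. Then $q_{A_\lambda}$ vanishes on the span of $x$ and $x'$, which is impossible because $X$ is separated. Hence $d>d'$.

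Applying \eqref{eq:crit} at $x'$ gives $b\le d'\sigma$. Together with \eqref{eq:irregular}, this yields $\sigma\le\eta/(2\eta')$, and so $b<d\eta/(2\eta')$. On the other hand, $\sigma\ge0$ because $\K$ is subdual, so \eqref{eq:irregular} gives $-b<d\eta/(2\eta')$. By \eqref{eq:class},
\begin{equation}\label{eq:orth}
\frac{|\langle Bx,x'\rangle|}{\sqrt{dd'}}<\frac{\eta\sqrt d}{2\eta'\sqrt{d'}}=\frac{\kappa(x)}{2\kappa(x')}\le\frac1{\sqrt3}.
\end{equation}

\emph{Step 4: conclusion.} Suppose that $x^1,\dots,x^4\in Y$ collide pairwise. Let $G$ be the symmetric $4\times4$ matrix with entries $\langle Bx^i,x^j\rangle/\sqrt{d(x^i)d(x^j)}$. Its diagonal entries equal $1$, and by Step 2 all its other entries satisfy \eqref{eq:orth}. Thus the sum of the squares of its eigenvalues is less than $4+12/3=8$. However, $G$ has at most two positive eigenvalues, since $B$ does. Their sum is at least $\operatorname{tr}G=4$, so the sum of their squares is at least $8$. This is a contradiction.

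Hence Lemma~\ref{le:count} applies to $Y$ with $m=3$. Summing over the classes gives both bounds, as $6\cdot26\le160$. The last assertion follows from Proposition~\ref{pr:semistable}.
\end{proof}

Each connected component of $[q_A\le c]:=\{x\in\C:q_A(x)\le c\}$ contains a local minimizer. So Theorem~\ref{th:sphere} also limits how far $q_A$ can be from quasi-convex.

\begin{corollary}
The set $[q_A\le c]$ has at most $160\,L(c)\,\gamma^p$ connected components.
\end{corollary}

Next we count all critical values, including those of saddle points.

\begin{theorem}\label{th:spectrum}
The matrix $A$ has at most $320\,L(c)\,\gamma^p$ $\K$-eigenvalues in $(-\infty,c]$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:sphere}, at most $160\,L(c)\,\gamma^p$ of them are attained at semistable points. Let $x^1,\dots,x^m$, with $m\ge2$, be critical points which are not semistable and have distinct values $\mu_1,\dots,\mu_m\le c$. It suffices to find a separated set of $m$ local minimizers with values at most $c$.

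By \eqref{eq:a}, $a(x^j)\ne0$. Let $R_j:=\{sa(x^j):s\ge0\}$. We claim that
\begin{equation}\label{eq:ray}
x\in\C,\quad a(x)\in R_j\quad\Longrightarrow\quad q_A(x)\ge\mu_j .
\end{equation}
Indeed, if $a(x)=sa(x^j)$ with $s\ge0$, then \eqref{eq:kera} and \eqref{eq:crit} give
\[
q_{A_{\mu_j}}(x)=q_{A_{\mu_j}}(x-sx^j)+2s\langle A_{\mu_j}x^j,x\rangle\ge0 .
\]
Since the values $\mu_j$ are distinct, \eqref{eq:ray} shows that the rays $R_j$ are distinct. They divide $\R^2$ into $m$ closed sectors.

As $x^j$ is not semistable, there is $w\in F_{x^j}$ with $q_{A_{\mu_j}}(w)<0$. By \eqref{eq:face}, $q_{A_{\mu_j}}\le0$ on the plane spanned by $x^j$ and $w$. Hence $q_B$ is positive definite on this plane, and $a$ is injective on it by \eqref{eq:a}. For small $s\ne0$, the point $(x^j+sw)/\|x^j+sw\|$ belongs to $\C$ and has value less than $\mu_j$. Its image under $a$ lies on one side of $R_j$ or the other, according to the sign of $s$.

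For each sector $S$, let $z_S$ minimize $q_A$ on the compact set $\C\cap a^{-1}(S)$. By the preceding paragraph, $q_A(z_S)<\mu_j$ for both rays $R_j$ bounding $S$. By \eqref{eq:ray}, $a(z_S)$ is interior to $S$, so $z_S$ is a local minimizer on $\C$. If $S'\ne S$, the geodesic from $z_S$ to $z_{S'}$ contains a point which $a$ maps to the boundary of $S$. At that point $q_A>q_A(z_S)$, again by \eqref{eq:ray}. Thus the $m$ points $z_S$ form a separated set.
\end{proof}

\subsection{Quadratic functions on the spherical positive orthant}\label{sec:orthant}

In this section $\K=\R^n_+$. Then $p=n$, the active constraints are the zero coordinates, and the $\K$-eigenvalues are the Pareto eigenvalues. For integer data, the factor $L(c)$ is polynomial in the input length.

\begin{corollary}
Let $A$ have integer entries of absolute value at most $H$, where $H\ge1$. Then $A$ has at most $320\,n^2\ln(4nH)\,\gamma^n$ Pareto eigenvalues smaller than $\lambda_3$. The number of strict local minimizers with value smaller than $\lambda_3$ is at most half of this bound.
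\end{corollary}
\begin{proof}
Every Pareto eigenvalue is an eigenvalue of a principal submatrix. We may assume that one of them is smaller than $\lambda_3$. Let $c$ be the largest such, and let $A'$ be a corresponding submatrix. Then $\lambda_3-c$ is a nonzero eigenvalue of the symmetric integer matrix $A\otimes{\rm I}-{\rm I}\otimes A'$. This matrix has order at most $n^2$ and norm at most $2nH$, and the product of its nonzero eigenvalues is a nonzero integer. Hence $\lambda_3-c\ge(2nH)^{1-n^2}$, and so $L(c)\le n^2\ln(4nH)$. Now apply Theorems~\ref{th:sphere} and~\ref{th:spectrum}.
\end{proof}

For the zeros of a copositive matrix, no logarithmic factor is needed.

\begin{corollary}
If $A$ is copositive and has at most two negative eigenvalues, then $q_A$ has at most $4\gamma^n$ isolated zeros in $\R^n_+\cap\SP^{n-1}$.
\end{corollary}
\begin{proof}
Write $A=U^\top U-V^\top V$, where $V$ has two rows. Let $X$ be a finite set of at least two isolated zeros. If $Vx=0$ for some $x\in X$, then $Ux=0$ and $Ax=0$. Then $q_A$ vanishes on the geodesic from $x$ to any other zero, which is impossible. Hence there is $\omega\in\R^2$ such that $\eta(x):=\langle\omega,Vx\rangle$ does not vanish on $X$. The restriction of $q_A$ to $\ker\eta$ has at most one negative eigenvalue. For $x\in X$, the point $x/|\eta(x)|$ is a strict local minimizer of $q_A$ on one of the two polyhedra $\R^n_+\cap\{\eta=\pm1\}$. Apply Theorem~\ref{th:euclid} to both.
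\end{proof}

We end by showing that the exponent $\lfloor r/2\rfloor$ in Theorem~\ref{th:sphere} is optimal and that exponential growth occurs, even when $L(c)$ is bounded.

\begin{theorem}\label{th:lower}
There are symmetric matrices of order $n$ with $\lambda_1\le1/4<\lambda_3$ and $L(1/4)\le\ln12$ for which the number of strict local minimizers on $\R^n_+\cap\SP^{n-1}$ with value less than $1/4$ is
\begin{enumerate}
\item[(i)] at least $2^{\lfloor(n-3)/2\rfloor}$, for any given $n\ge3$;
\item[(ii)] at least $(\lfloor(n-5)/s\rfloor-1)^s$, counting only those with exactly $r$ zero coordinates, for any given $r\ge2$ and $n\ge2s+5$, where $s=\lfloor r/2\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Example~\ref{ex:parabola}, there is a system $t,h,\ell_1,\dots,\ell_p$ on $\R^r$ with $p\le n-3$ and the required number of good points; in case (i) we take $r=\lfloor(n-3)/2\rfloor$. After adding constraints of the form $1\ge0$, we may assume $p=n-3$. For $\delta\ge0$ define
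\[
\Phi(\xi):=\big(1,\,t(\xi),\,h(\xi),\,\delta\ell_1(\xi),\dots,\delta\ell_p(\xi)\big)\in\R^n .
\]
Let $D$ be the symmetric matrix with $q_D(x)=x_1x_3-x_2^2+\sum_{i\ge4}x_i^2$. Its three smallest eigenvalues are $-1$, $-1/2$ and $1/2$.

For $\delta=0$, the function $q_D(\Phi)/\|\Phi\|^2$ vanishes at each good point, and its gradient there is a positive multiple of $\nabla(h-t^2)$. Fix $\delta>0$ so small that, at each good point, its value is less than $1/4$ and its gradient is still a strictly positive combination of the active gradients. Let $V$ be the linear span of $\Phi(\R^r)$, and let $\Pi$ be the orthogonal projection onto $V$. We show that
\[
A:=D+k({\rm I}_n-\Pi)
\]
has the required properties for large $k$.

Take a good point $\xi$, and put $\bar x:=\Phi(\xi)/\|\Phi(\xi)\|$ and $\bar\lambda:=q_D(\bar x)$. Let $N$ be the set of the $r$ zero coordinates of $\bar x$, and $J$ its complement. Denote the corresponding coordinate subspaces by $\R^N$ and $\R^J$. Since the active gradients form a basis of $\R^r$, we have $V\cap\R^J=\R\bar x$, and $\Pi$ is injective on $\R^N$. By the choice of $\delta$, there is $\bar y\in\R^N$, positive on $N$, such that $D_{\bar\lambda}\bar x-\bar y$ is orthogonal to the range of the derivative of $\Phi$. This vector is also orthogonal to $\bar x$, so
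\[
\Pi D_{\bar\lambda}\bar x=\Pi\bar y.
\]

Let $x^k$ be any minimizer of $q_A$ on $\R^J\cap\SP^{n-1}$, and let $\mu_k$ be its value. Then
\[
\mu_k=q_D(x^k)+k\|x^k-\Pi x^k\|^2\le\bar\lambda .
\]
Hence, after a choice of signs, $x^k\to\bar x$ and $\mu_k\to\bar\lambda$ as $k\to\infty$. This holds for every choice of minimizers, so for large $k$ the smallest eigenvalue $\mu_k$ of the principal submatrix indexed by $J$ is simple. The vector $y^k:=A_{\mu_k}x^k$ lies in $\R^N$, and
\[
\Pi y^k=\Pi D_{\mu_k}x^k\longrightarrow\Pi\bar y.
\]
Thus $y^k\to\bar y$. For large $k$, therefore, $x^k$ is positive on $J$, $y^k$ is positive on $N$, and $A_{\mu_k}$ is positive definite on $\R^J\cap(x^k)^\perp$. These are the second order sufficient conditions, so $x^k$ is a strict local minimizer. It has support $J$ and value less than $1/4$.

There are finitely many good points, and they give distinct supports, so one $k$ serves for all of them. Finally, $-1\le\lambda_1\le1/4$ and $\lambda_3\ge1/2$, because $A-D$ is positive semidefinite. Hence $(\lambda_3-\lambda_1)/(\lambda_3-1/4)\le6$, that is, $L(1/4)\le\ln12$.
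\end{proof}

\section{Final remarks}\label{sec:final}

The convexity of elliptic cones gives spherical quasi-convexity below the second eigenvalue \cite{FNX1,FNX2}. We have shown that below the third it still gives an upper bound theorem. Three questions remain open. The first is the true exponential rate in this range, which lies between $\sqrt2$ and $\gamma$. The second is whether the factor $L(c)$ can be removed from Theorem~\ref{th:sphere}. The third, and the most important, is whether the spectral restrictions are needed at all. With more negative eigenvalues, the negative vectors of a quadratic form no longer split into two convex cones, and our proof of Lemma~\ref{le:split} fails. We conjecture that Theorem~\ref{th:euclid} nevertheless holds for every quadratic function. This would replace Sperner's bound by $2\gamma^n$ in the problem of \cite{BCV,BSU}.

\end{document}
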